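# Privacy Auditing with Zero (0) Non-Members

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-hoc privacy audits compare a model's behavior on training records with its behavior on records that were never used. Their guarantees rest on unverifiable knowledge of how the two populations differ. We show that non-members can be dispensed with. Given a released model and i.i.d. training records from an arbitrary unknown distribution, we construct audits of $f$-differential privacy that are valid in finite samples. They detect the dependence that training creates *between* records, which distribution shift cannot imitate. One audit applies to models of any size and turns the cancellation of per-example gradients into a lower bound on $\varepsilon$. For the $\mu$-Gaussian mechanism on $n$ Gaussian records in dimension $d$, we prove a sharp phase transition: a positive privacy loss can be certified if and only if $\lim d/n<\mu^2$. When $d/n\to0$, our audit recovers $\mu$ and is asymptotically as powerful as any single-release audit, including those that choose the training set. Finally, for a Gaussian mean of $N$ records, we show that of order $\sqrt N+N/\sqrt d$ known members are necessary and sufficient to prove that they were used.

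## 1 Introduction

A privacy audit is a statistical test of a differential privacy (DP) claim. Classical audits are valid because the auditor randomizes the training set [2, 3, 4]. A third party examining a model that has already been trained cannot do this.

Cebere, Even, Bleistein and Bellet [1] formalized this situation as *Zero-Run* auditing. The auditor holds known members and known non-members, and the distribution shift between them confounds membership inference. Their correction is valid in finite samples if the propensity scores are known or conservatively bounded. As they point out, such bounds can be falsified but in general not certified. They also give an impossibility result for populations that do not overlap. Other post-hoc methods likewise depend on an accurate model of the shift [5, 6, 7]. Zhang et al. [8] argue that membership inference cannot prove data use, because its false positive rate cannot be bounded.

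This leaves a basic question open. *Can a post-hoc audit certify anything if it assumes nothing about the shift?*

We show that it can, and that the result can be tight. Let $\varphi(\theta,x)$ be any vector computed from a model $\theta$ and a record $x$. If $\theta$ is independent of two i.i.d. records, then, whatever their distribution,
$$\mathbb E\big[\langle\varphi(\theta,X_1),\varphi(\theta,X_2)\rangle\mid\theta\big]=\big\|\mathbb E[\varphi(\theta,X_1)\mid\theta]\big\|^2\ge0 .$$
Training makes the per-example gradients sum to nearly zero, so their average inner product is negative. An unknown distribution can explain why each member has a small loss, but it cannot explain why the members cancel one another. We turn this observation into quantitative lower bounds on DP parameters.

**Contributions.** The validity of our audits requires only that the members be sampled i.i.d., as in [1].

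1. **Members as Controls (Section 4).** Some members can stand in for the missing non-members. Asymptotically, this costs nothing for attacks of small VC dimension. For arbitrary models it costs at most a factor of two in $\varepsilon$, provided the attack reads only a short summary of those members.
2. **A Dimension-Free Audit (Section 5).** Three summaries of the per-example gradients give a valid audit for any model. At a stationary point with well-spread gradients it certifies $\varepsilon\ge\log n-O(1)$. No valid audit can exceed $2\log n+O(1)$ (Section 8).
3. **A Sharp Phase Transition (Section 6).** For the Gaussian mechanism, auditing is possible exactly when $\gamma=\lim d/n$ is below $\mu^2$. No audit certifies more than $\sqrt{(\mu^2-\gamma)_+}$. At $\gamma=0$ we attain the optimal power of interventional audits.
4. **Few Known Members (Section 7).** We give a sound proof of data use from a vanishing fraction of the training set, with a matching lower bound.

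## 2 Background on Differential Privacy

Datasets are finite multisets, and two datasets are adjacent if they differ by adding or removing one record. All spaces are standard Borel and all maps are measurable.

**Definition 2.1** ($f$-DP [10]). Let $\bar f=1-f:[0,1]\to[0,1]$ be concave and nondecreasing. An algorithm $\mathcal A$ with outputs in $\Theta$ is $f$-DP if
$$\mathbb E\,h(\mathcal A(D))\le\bar f\big(\mathbb E\,h(\mathcal A(D'))\big)$$
for all adjacent $D,D'$, in either order, and all $h:\Theta\to[0,1]$.

Taking $\bar f(t)=\min\{1,e^\varepsilon t+\delta\}$ gives $(\varepsilon,\delta)$-DP, and $\delta=0$ gives $\varepsilon$-DP [9]. An algorithm is $\mu$-Gaussian DP ($\mu$-GDP) if and only if it is $(\varepsilon,\delta_\mu(\varepsilon))$-DP for all $\varepsilon\ge0$ [10], where
$$\delta_\mu(\varepsilon)=\Phi(\mu-t)-e^\varepsilon\Phi(-t),\qquad t=\varepsilon/\mu+\mu/2 .\tag{1}$$
We identify $0$-GDP with $0$-DP. Write $\operatorname{clip}(x)=x/\max\{1,\|x\|\}$. The Gaussian mechanism
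$$\mathcal A_\mu(D)=\sum_{x\in D}\operatorname{clip}(x)+\xi/\mu,\qquad\xi\sim\mathcal N(0,I_d),$$
is $\mu$-GDP.

## 3 Members-Only Privacy Auditing Framework

**Members-Only Auditing.** The auditor proceeds in three steps.

1. ***(Observation)*** It receives the output $\theta$ and known members $X_1,\dots,X_n$.
2. ***(Dependence Statistic)*** It measures how strongly $\theta$ ties the members to one another.
3. ***(Audit Evaluation)*** It rejects the privacy hypothesis if no private algorithm is likely to produce such ties, under any data distribution.

**Assumption 3.1** (Data Generation). The records $X_1,\dots,X_n$ are i.i.d. from an unknown distribution $P$. The output is $\theta=\mathcal A(D_{\rm rest}\cup\{X_1,\dots,X_n\})$, where $D_{\rm rest}$ is independent of them.

This is the model of [1] after conditioning on the membership bits and discarding the non-members. Concavity of $\bar f$ lets us absorb $D_{\rm rest}$ into $\mathcal A$.

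**Definition 3.2** (Validity). An audit of $f$-DP is *$p$-valid* if it rejects with probability at most $p\in(0,1)$ for every $f$-DP algorithm and **every** distribution $P$.

**A Common Error Bound.** For $\alpha,\beta\in(0,1]$ and an integer $L\ge1$, define $Q_L(\alpha,\beta)=u_L$, where
$$u_0=1,\qquad u_{l+1}=\min\{1,\bar f(\alpha u_l)/\beta\}.$$
Here $\alpha$ and $\beta$ play the roles of false and true positive rates. Under $(\varepsilon,\delta)$-DP with $\beta>e^\varepsilon\alpha$, summing a geometric series gives
$$Q_L(\alpha,\beta)\le\Big(\frac{e^\varepsilon\alpha}{\beta}\Big)^{L}+\frac{\delta}{\beta-e^\varepsilon\alpha}.\tag{2}$$

*Remark 3.3.* All thresholds, attacks and feature maps below are fixed in advance. They can be selected from a finite grid at the price of a union bound.

## 4 Split Auditing via Members as Controls

Call $X_1,\dots,X_m$ the *probes* and the other $c=n-m$ members the *controls*, where typically $m\ll c$. The attack sees $\theta$ and the controls, so it can subtract their influence from $\theta$. What remains can still reveal the few probes. If it has a short description, it cannot also be fitted to the many controls.

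**Proposition 4.1** (Controls Simulate Non-Members). *Let $\mathcal A$ be any algorithm and let $W\in\{0,1\}^k$ be any function of $\theta$ and the controls. Let $Y$ denote the probes. Let $Z$ be chosen uniformly among $J=\lfloor c/m\rfloor\ge1$ fixed disjoint blocks of $m$ controls, and let $Z'$ consist of $m$ fresh draws from $P$. Then*
$$d_{\rm TV}\big((W,Y,Z),(W,Y,Z')\big)\le\sqrt{k/(2J)} .$$

The triple $(W,Y,Z')$ is the outcome of a randomized experiment with $m$ included and $m$ excluded canaries drawn from $P$. When $km\ll n$, every test of that experiment can therefore be run on members alone, with almost the same level and power.

**The Split Audit.** Suppose the attack maps $\theta$ and the controls to a set $B$ of flagged records. Let $\hat\beta$ and $\hat\alpha$ be the fractions of probes and of controls that lie in $B$.

**Theorem 4.2** (Split Auditing). *Suppose Assumption 3.1 holds and $\mathcal A$ is $f$-DP. Fix $\alpha,\beta\in(0,1]$ and an integer $L\ge1$.*

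1. ***Simple flagged sets.*** *If $B$ lies in a fixed class of VC dimension $V\in[1,c]$, then for every $\eta>0$,*
$$\Pr\Big(\hat\beta\ge\beta+\tfrac Lm,\ \hat\alpha\le\alpha-\eta\Big)\le Q_L(\alpha,\beta)+8\Big(\frac{ec}{V}\Big)^Ve^{-c\eta^2/32}.$$
2. ***Arbitrary models.*** *If $B=B(\theta,W)$, with arbitrary dependence on $\theta$ and with $W\in\{0,1\}^k$ as above, then for all $\lambda>0$ and $\omega\in(0,1]$,*
$$\Pr\Big(\hat\beta\ge\beta+\tfrac Lm,\ \hat\alpha\le e^{-\lambda}\alpha-\tfrac{L+k/\lambda}{c}\Big)\le Q_L(\alpha,\omega)+Q_L(\omega,\beta).$$

When $V=o(c)$ and $m\to\infty$, part 1 rejects every $\varepsilon<\log(\beta/\alpha)$ on the stated event. This is the bound that the same rates would give with i.i.d. non-members. Part 2 places no limit on the size of the model. With $k=o(c)$ and $\omega=\sqrt{\alpha\beta}$, it rejects every $\varepsilon<\frac12\log(\beta/\alpha)$. The proofs are in Appendix B.

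## 5 A Dimension-Free Audit via Gradient Cancellation

Our second audit needs no complexity bound. Let $\varphi(\theta,x)$ be any map into the unit ball of $\mathbb R^d$, and define
$$G=\sum_{i=1}^n\varphi(\theta,X_i),\qquad M=\sum_{i=1}^n\varphi(\theta,X_i)\varphi(\theta,X_i)^\top .$$
If $\theta$ is independent of the members, then $\mathbb E\|G\|^2\ge\mathbb E\operatorname{tr}M$. We reject when $\|G\|^2$ falls short of $\operatorname{tr}M$ while the operator norm $\|M\|$ is small.

**Theorem 5.1** (Cancellation Auditing). *Suppose Assumption 3.1 holds and $\mathcal A$ is $f$-DP. Fix $r\ge0$, $\tau,\Lambda>0$ and integers $k,L\ge1$. Put $\rho=r+L$ and assume*
$$\Delta:=\frac{\tau-L-k\Lambda-\rho^2}{2n}>0 .$$
*Define*
$$s=\frac{\rho^2}{k\Delta},\qquad\alpha=\frac{s(s+\Delta)}{(1+5s/4)^2},\qquad\beta=\frac{(s+\Delta)^2}{(1+5s/4)^2},$$
*so that $\beta/\alpha=1+k\Delta^2/\rho^2$. Then*
$$\Pr\big(\|G\|\le r,\ \operatorname{tr}M\ge\tau,\ \|M\|\le\Lambda\big)\le Q_L(\alpha,\beta).\tag{3}$$

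The difficulty is that the auditor cannot estimate the law of $\varphi(\theta,X)$ for a fresh record, since $\theta$ may have memorized every record the auditor holds. The proof (Appendix C) avoids this law altogether. It projects away the $k$ directions that dominate the conditional law of $G$ given $\theta$. The remaining part of $G$ is nearly uncorrelated with *every* fixed unit vector, which bounds the false positive rate for all $P$ at once. The auditor never has to compute this projection.

**Corollary 5.2** (Stationary Points). *Let $L=\lceil\log(2/p)\rceil$, $\kappa=\tau/n$ and $R=\tau/\Lambda$. Assume $R\ge4$ and $(r+L)^2+L\le\tau/4$. Rejecting on the event in (3) is a $p$-valid audit of $(\varepsilon,\delta)$-DP whenever*
$$e^\varepsilon\le\frac{\kappa^2R}{350\,(r+L)^2},\qquad\delta\le\frac{p\kappa^2}{64}.$$

For example, suppose $\theta$ approximately minimizes $\sum_{i\le n}\ell(\theta,X_i)+\Omega(\theta)$. Take $\varphi=\operatorname{clip}\big((\nabla\ell+\nabla\Omega/n)/C\big)$ for a scale $C$. If clipping is inactive, $CG$ is the gradient of the training objective, and $R$ lower bounds the effective rank $\operatorname{tr}M/\|M\|$. When $r$ is bounded and $\kappa$ is bounded below, the audit certifies $\varepsilon\ge\log R-O(1)$. Nearly orthogonal gradients allow $R$ of order $n$. These conditions affect only the power: the audit stays valid if the auditor has guessed the objective wrongly.

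## 6 A Phase Transition for the Gaussian Mechanism

Fix $\mu>0$ and $p$. Let $n\to\infty$ with $\log n=o(d)$ and $d/n\to\gamma\in[0,\infty]$. The auditor holds the entire training set of $\mathcal A_\mu$. The records follow
$$P_a=\mathcal N(a,vI_d),\qquad\|a\|\le\zeta,\qquad v=\frac{(1-2\zeta)^2}{d},\qquad\zeta=\Big(\frac{\log n}{d}\Big)^{1/4}+n^{-1/4}.$$
This scaling places the records just inside the clipping radius. The mean $a$ is unknown, and the *power* of an audit is its smallest rejection probability over $\|a\|\le\zeta$. Validity is still required for all distributions and all algorithms.

**Theorem 6.1** (Phase Transition).

1. ***Optimality at $\gamma=0$.*** *For all $\varepsilon\ge0$ and $0<\delta<\delta_\mu(\varepsilon)$, there are $p$-valid members-only audits of $(\varepsilon,\delta)$-DP whose power tends to*
$$\min\{1,\ p\,\delta_\mu(\varepsilon)/\delta\}.$$
*No level-$p$ audit based on a single release has greater power, even if it chooses the training set. In particular, every $\mu'<\mu$ can be rejected with power tending to $1$.*
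2. ***Possibility for $0<\gamma<\mu^2$.*** *For some $\mu'>0$, the cancellation audit is a $p$-valid audit of $\mu'$-GDP for all large $n$, and its power tends to $1$.*
3. ***Impossibility.*** *If $\mu'>\sqrt{(\mu^2-\gamma)_+}$, every $p$-valid audit of $\mu'$-GDP has power at most $p+o(1)$. If $\gamma>\mu^2$, this also holds for $\mu'=0$.*

*Hence a positive GDP parameter can be certified if and only if $\gamma<\mu^2$.*

The squared privacy noise is about $d/\mu^2$, and the squared sampling error of the sum is about $n$. The threshold therefore says that auditing is possible exactly when the privacy noise is smaller than the sampling error. Part 3 remains true if the auditor also receives any number of non-members whose law does not depend on $a$, since these amount to independent randomness. The proof is in Appendix D.

## 7 Proving Data Use from Few Members

Now suppose the training set consists of $N$ i.i.d. records, of which the auditor holds the first $n\ge2$. Let $K_{ij}=\langle\varphi(\theta,X_i),\varphi(\theta,X_j)\rangle$. Let $U$ and $\hat\sigma^2$ be the averages of $K_{ij}$ and $K_{ij}^2$ over distinct $i,j\le n$. With $C=10/p$, the auditor rejects if
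$$U\le-\frac Cn\Big(2\hat\sigma+\frac Cn\Big).\tag{4}$$

**Theorem 7.1** (Training-Data Proofs).

1. ***Validity.*** *For every $\varphi$, test (4) is a $p$-valid audit of $0$-DP.*
2. ***Power.*** *Compute $G$ and $M$ on all $N$ records. Suppose that $\operatorname{tr}M\ge\kappa N$ and $\|G\|^2\le\frac12\operatorname{tr}M$ with probability tending to $1$, for a fixed $\kappa>0$. Suppose also that the average of $K_{ij}^2$ over distinct $i,j\le N$ is $O_{\Pr}(\sigma_N^2)$. Then (4) rejects with probability tending to $1$ whenever $n/(\sqrt N+N\sigma_N)\to\infty$.*
3. ***Necessity.*** *For every algorithm and distribution, every $p$-valid audit rejects with probability at most $p+n^2/(2N)$. If $\theta$ is the exact mean of $N$ draws from $\mathcal N(a,I_d/d)$ and $n\le N/2$, this probability is also at most $p+n\sqrt d/(2N)$.*

*For the exact mean with $\log N=o(d)$, the critical number of members is therefore of order $\sqrt N+N/\sqrt d$.*

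The proof is in Appendix E.

## 8 Failure Modes

**Leakage without dependence.** Suppose that, given $\theta$, the members are i.i.d. from some law $P_\theta$. A constant algorithm run on $P_\theta$ produces the same observations, so no valid audit has power above $p$. Detecting leakage of this kind requires trusted information about $P$, such as the propensity scores of [1].

**Very large privacy losses.** The number of members limits what can be certified, even if the algorithm publishes its input.

**Proposition 8.1** (Logarithmic Ceiling). *For every algorithm and distribution, a $p$-valid audit of $\varepsilon$-DP from $n$ members rejects with probability at most $p+4ne^{-\varepsilon/2}$.*

Corollary 5.2 is thus asymptotically within a factor of two of the best possible $\varepsilon$ when $R$ has order $n$, $r$ is bounded and $\kappa$ is bounded below.

**Dependent sampling.** Our audits attribute dependence between members to the algorithm. Stratification or deduplication can create such dependence before training begins. In that case the audit should be applied to the raw i.i.d. records, with the curation step counted as part of $\mathcal A$.

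## 9 Related Work

**Observational Privacy Auditing.** Our sampling model comes from [1]. The impossibility proposition there exhibits, for any two non-overlapping populations, one non-private algorithm that escapes every audit. Our results show that standard mechanisms need not escape. PANORAMIA [5] subtracts two lower bounds, so its estimate is not itself a lower bound. Yang et al. [6] transport non-member scores under invariance and calibration assumptions. Tang et al. [7] reduce the shift by rewriting and filtering, and still need an accurate discriminator for soundness. To our knowledge, no earlier post-hoc method gives nontrivial finite-sample lower bounds on DP parameters under Assumption 3.1 alone.

**Interventional Privacy Auditing.** The recursion defining $Q_L$ is similar in spirit to that of Mahloujifar et al. [4]. Keinan et al. [11] identify interference between records as an obstacle to one-run auditing, and reduce it by revealing records adaptively. In our setting that interference is the evidence. Their all-or-nothing example gives the upper bound on power in Theorem 6.1(1).

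**Reference Data and Informed Attackers.** Tracing attacks use reference samples [12], and Haghifam et al. [13] prove that many can be necessary. Their attacker does not hold the other training records, whereas ours does. Stationarity has been used to reconstruct training data [14, 15]. Cohen and Nissim [16] relate DP to singling out, with a baseline that depends on the weight of a predicate under the data distribution. Kuditipudi et al. [17] test model provenance from members alone, using a known randomized training order.

**Exchangeability and Adaptive Data Analysis.** It is classical that mixtures of i.i.d. laws are nonnegatively correlated. The birthday bound in Theorem 7.1(3) is that of Diaconis and Freedman [18]. Hutter [19] tests whether exchangeable data are i.i.d. Proposition 4.1 uses an information bound in the style of Russo and Zou [20], and Lemma B.2 adapts the selection idea behind the monitor argument [21].

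## 10 Discussion & Conclusion

**Practical guidelines.** An auditor holding most of the training set can use the split audit when the attack has a compact summary, and the cancellation audit otherwise. The latter needs only per-example gradients and one largest-eigenvalue computation. With fewer members, test (4) can still establish data use.

**Limitations.** Our results are theoretical, and we have not measured their power on deployed models. The large lower bounds require most of the training set, and Theorem 7.1 refutes only $0$-DP. For $0<\gamma<\mu^2$ we show that the best certifiable GDP parameter lies in $(0,\sqrt{\mu^2-\gamma}]$, but we do not determine its value.

Within these limits, a sound post-hoc audit needs no overlap, no propensity model and no non-members.

## A The Leave-One-Out Inequality

Let $X_1,X_2,\dots$ be i.i.d. from $P$. Write $D_j=\{X_1,\dots,X_j\}$ and $\theta_j=\mathcal A(D_j)$. For a function $h(x,D,\theta)\in[0,1]$, define
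$$\mathrm{In}_j(h)=\mathbb E\,\frac1j\sum_{i=1}^jh(X_i,D_j\setminus X_i,\theta_j),\qquad\mathrm{Out}_j(h)=\mathbb E\,h(X_j,D_{j-1},\theta_{j-1}).$$
In $\mathrm{Out}_j$, the record $X_j$ is independent of $(D_{j-1},\theta_{j-1})$.

**Lemma A.1.** *If $\mathcal A$ is $f$-DP, then $\mathrm{In}_j(h)\le\bar f(\mathrm{Out}_j(h))$ and $\mathrm{Out}_j(h)\le\bar f(\mathrm{In}_j(h))$.*

*Proof.* By symmetry, $\mathrm{In}_j(h)=\mathbb E\,h(X_j,D_{j-1},\theta_j)$. Condition on the records and apply Definition 2.1 to $h(X_j,D_{j-1},\cdot)$, in either order. Then average using Jensen's inequality. ∎

Since $\bar f$ is nondecreasing, backward induction gives the following implication for any $q_0,\dots,q_L\in[0,1]$:
$$\beta q_l\le\bar f(\alpha q_{l+1})\ \text{ for all }l<L\quad\Longrightarrow\quad q_0\le Q_L(\alpha,\beta).\tag{5}$$

## B Split Auditing

### B.1 Proof of Proposition 4.1

The probes $Y$ and the blocks $Z_1,\dots,Z_J$ are mutually independent. Therefore
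$$\sum_{j}I(Z_j;W,Y)\le I(Z_1,\dots,Z_J;W,Y)=I(Z_1,\dots,Z_J;W\mid Y)\le k\log2 .$$
Moreover, $I(Z_j;W,Y)$ is the Kullback–Leibler divergence of the law of $(W,Y,Z_j)$ from that of $(W,Y,Z')$. Apply Pinsker's inequality for each $j$, and average over $j$ using Jensen's inequality. ∎

### B.2 Intermediate Results

Let $N_D(B)$ be the number of records of $D$ in $B$.

**Lemma B.1** (Light Sets Contain Few Members). *Let $\mathcal A$ be $f$-DP and let $B(\theta)$ be a set determined by its output. Then*
$$\Pr\big(P(B(\theta_m))\le\alpha,\ N_{D_m}(B(\theta_m))\ge\beta m+L\big)\le Q_L(\alpha,\beta).$$

*Proof.* We may assume $L<m$, since otherwise the event is empty. For $0\le l\le L$, let $E_l$ be the set of pairs $(D,\theta)$ with
$$|D|=m-l,\qquad P(B(\theta))\le\alpha,\qquad N_D(B(\theta))\ge\beta m+L-l .$$
Let $q_l=\Pr((D_{m-l},\theta_{m-l})\in E_l)$. For $l<L$, take
$$h(x,D,\theta)=\mathbf 1\{x\in B(\theta)\}\,\mathbf 1\{(D,\theta)\in E_{l+1}\}.$$
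Independence gives $\mathrm{Out}_{m-l}(h)\le\alpha q_{l+1}$. For a pair in $E_l$, deleting any record gives a pair in $E_{l+1}$, and at least a $\beta$ fraction of the records lie in $B(\theta)$. Hence $\mathrm{In}_{m-l}(h)\ge\beta q_l$. Conclude by Lemma A.1 and (5). ∎

**Lemma B.2** (Heavy Sets Contain Many Members). *Let $\mathcal A$ be $f$-DP, and let its output determine sets $B_w=B(\theta,w)$ for $w\in\{0,1\}^k$. Put $t=ce^{-\lambda}\alpha-L-k/\lambda$. Then, with $\theta=\theta_c$,*
$$\Pr\big(\exists w:\ P(B_w)>\omega,\ N_{D_c}(B_w)\le t\big)\le Q_L(\alpha,\omega).$$

*Proof.* Let $H_\theta=\{w:P(B_w)>\omega\}$. Let $E_l$ be the set of pairs $(D,\theta)$ with
$$|D|=c+l,\qquad H_\theta\ne\emptyset,\qquad\min_{w\in H_\theta}N_D(B_w)\le t+l .$$
Let $q_l=\Pr((D_{c+l},\theta_{c+l})\in E_l)$. Let $\pi_D$ be the distribution on $H_\theta$ proportional to $e^{-\lambda N_D(B_w)}$. For $l<L$, take
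$$h(x,D,\theta)=\mathbf 1\{(D,\theta)\in E_l\}\sum_{w\in H_\theta}\pi_D(w)\mathbf 1\{x\in B_w\}.$$
Independence gives $\mathrm{Out}_{c+l+1}(h)\ge\omega q_l$.

To bound $\mathrm{In}_{c+l+1}(h)$, let $|D|=c+l+1$ and $x\in D$. We use three facts.

- If $(D\setminus x,\theta)\in E_l$, then $(D,\theta)\in E_{l+1}$.
- Deleting $x$ multiplies each unnormalized weight by a factor in $[1,e^\lambda]$. Hence $\pi_{D\setminus x}(w)\le e^\lambda\pi_D(w)$.
- The entropy of $\pi_D$ is at most $k$, and it equals $\lambda\sum_w\pi_D(w)N_D(B_w)+\log\sum_we^{-\lambda N_D(B_w)}$. Hence $\sum_w\pi_D(w)N_D(B_w)\le\min_{w\in H_\theta}N_D(B_w)+k/\lambda$.

Together they give
$$\frac1{|D|}\sum_{x\in D}h(x,D\setminus x,\theta)\le\mathbf 1\{(D,\theta)\in E_{l+1}\}\,\frac{e^\lambda(t+L+k/\lambda)}{c}=\alpha\,\mathbf 1\{(D,\theta)\in E_{l+1}\}.$$
Thus $\mathrm{In}_{c+l+1}(h)\le\alpha q_{l+1}$. The second inequality of Lemma A.1 gives $\omega q_l\le\bar f(\alpha q_{l+1})$, and (5) applies. ∎

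### B.3 Proof of Theorem 4.2

Conditionally on the controls, $\theta$ is the output of an $f$-DP algorithm on the probes, and it determines $B$. Lemma B.1 therefore gives, for every $\omega\in(0,1]$,
$$\Pr\big(\hat\beta\ge\beta+L/m,\ P(B)\le\omega\big)\le Q_L(\omega,\beta).\tag{6}$$

For part 1, take $\omega=\alpha$. The Vapnik–Chervonenkis inequality [22, Theorem 12.5] and Sauer's lemma bound the deviation uniformly over the class, so
$$\Pr\big(|\hat\alpha-P(B)|>\eta\big)\le8(ec/V)^Ve^{-c\eta^2/32}.\tag{7}$$
This covers the remaining case, in which $P(B)>\alpha$ and $\hat\alpha\le\alpha-\eta$.

For part 2, the remaining case is $P(B)>\omega$ and $c\hat\alpha\le t$. Condition on the probes and apply Lemma B.2 to the controls. This case has probability at most $Q_L(\alpha,\omega)$, which we add to (6). ∎

## C Cancellation Auditing

### C.1 Proof of Theorem 5.1

We may assume that the event in (3) is nonempty. Then $\tau\le n$ and $\tau\le d\Lambda$. Since $\Delta>0$, it follows that
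$$k<d,\qquad k\Lambda<n-L,\qquad\Delta\le\tfrac12,\qquad0<\alpha<\beta\le1 .$$

Write $G(D,\theta)$ and $M(D,\theta)$ for the sums over a dataset $D$. For $0\le l\le L$, let $E_l$ be the set of pairs $(D,\theta)$ with
$$|D|=n-l,\qquad\|G\|\le r+l,\qquad\operatorname{tr}M\ge\tau-l,\qquad\|M\|\le\Lambda .$$
Let $q_l=\Pr((D_{n-l},\theta_{n-l})\in E_l)$. Because $\|\varphi\|\le1$, deleting any record maps $E_l$ into $E_{l+1}$.

Fix $l<L$ and put $j=n-l$. By Lemma A.1 and (5), it suffices to construct $h$ with $\mathrm{Out}_j(h)\le\alpha q_{l+1}$ and $\mathrm{In}_j(h)\ge\beta q_l$.

**The test function.** Consider the law of $(D_{j-1},\theta_{j-1})$ conditioned on $E_{l+1}$. Under this law, let
$$b_\theta=\mathbb E[G\mid\theta],\qquad\Gamma_\theta=\mathbb E[GG^\top\mid\theta].$$
Choose versions defined for every $\theta$, with $\Gamma_\theta\succeq0$ and $\operatorname{tr}\Gamma_\theta\le\rho^2$. If $q_{l+1}=0$, set both to zero.

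Let $\Pi_\theta$ be the orthogonal projection whose kernel is spanned by $b_\theta$ and $k-1$ leading eigenvectors of $\Gamma_\theta$, chosen measurably. This kernel has dimension at most $k$. The $k$-th largest eigenvalue of $\Gamma_\theta$ is at most $\rho^2/k=s\Delta$. Hence, for every $u$ with $\|u\|\le1$,
$$\langle\Pi_\theta u,b_\theta\rangle=0,\qquad(\Pi_\theta u)^\top\Gamma_\theta(\Pi_\theta u)\le s\Delta .\tag{8}$$

Define
$$T(x,D,\theta)=-\langle\varphi(\theta,x),\Pi_\theta G(D,\theta)\rangle,\qquad T'=\min\{T,\,1+s/4\},$$
and
$$h(x,D,\theta)=\mathbf 1\{(D,\theta)\in E_{l+1}\}\,\frac{(s+T')_+^2}{(1+5s/4)^2}\in[0,1].$$

**A fresh record.** In $\mathrm{Out}_j$, the record $x$ is independent of $(D,\theta)$. Conditionally on $x$, $\theta$ and $E_{l+1}$, (8) shows that $T$ has mean zero and second moment at most $s\Delta$. Since $(s+T')_+\le|s+T|$,
$$\mathrm{Out}_j(h)\le q_{l+1}\,\frac{s^2+s\Delta}{(1+5s/4)^2}=\alpha q_{l+1}.$$

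**A member.** Fix $(D,\theta)\in E_l$, with records $x_1,\dots,x_j$. Write $\varphi_i=\varphi(\theta,x_i)$, $\Pi=\Pi_\theta$ and $y_i=\langle\varphi_i,\Pi G\rangle$, where $G=G(D,\theta)$. Then
$$T_i:=T(x_i,D\setminus x_i,\theta)=\|\Pi\varphi_i\|^2-y_i .$$
The kernel of $\Pi$ carries at most $k\Lambda$ of the trace of $M$. Therefore
$$\frac1j\sum_iT_i=\frac{\operatorname{tr}(\Pi M)-\|\Pi G\|^2}{j}\ge\frac{\tau-L-k\Lambda-\rho^2}{j}\ge2\Delta .$$
Since $k\Lambda<j$, we also have
$$\frac1j\sum_iy_i^2=\frac{(\Pi G)^\top M(\Pi G)}{j}\le\frac{\Lambda\rho^2}{j}\le s\Delta .$$
Next, $T_i\le1+|y_i|$, so
$$T_i-T_i'\le(|y_i|-s/4)_+\le y_i^2/s ,$$
where the last step follows from $(|y_i|-s/2)^2\ge0$. The truncation thus lowers the average by at most $\Delta$, and $\frac1j\sum_iT'_i\ge\Delta$.

The function $z\mapsto(s+z)_+^2$ is convex and nondecreasing, and every pair $(D\setminus x_i,\theta)$ lies in $E_{l+1}$. Jensen's inequality gives $\frac1j\sum_ih(x_i,D\setminus x_i,\theta)\ge\beta$. Hence $\mathrm{In}_j(h)\ge\beta q_l$. ∎

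### C.2 Proof of Corollary 5.2

We may again assume that the event is nonempty. Take $k=\lfloor R/4\rfloor\ge R/8$. Then $\kappa/4\le\Delta\le1/2$, and since $128e<350$,
$$\frac\beta\alpha\ge\frac{\kappa^2R}{128\rho^2}\ge e^{\varepsilon+1}.$$
Also $s+\Delta\ge\Delta(1+5s/4)$, so $\beta\ge\Delta^2\ge\kappa^2/16$. By (2),
$$Q_L(\alpha,\beta)\le e^{-L}+\frac{16\,\delta}{(1-1/e)\kappa^2}\le\frac p2+\frac p2 .\qquad∎$$

## D Proof of Theorem 6.1

Write $X_i=a+Z_i$. Gaussian concentration gives
$$\Pr\big(\|Z_i\|>(1-2\zeta)(1+\zeta)\big)\le e^{-d\zeta^2/2}=o(1/n),$$
because $d\zeta^2\ge\sqrt{d\log n}$. So with probability $1-o(1)$, uniformly over $\|a\|\le\zeta$, all $\|Z_i\|\le1-\zeta$ and no record is clipped. In computing rejection probabilities we may therefore take $\theta=\sum_iX_i+\xi/\mu$. In this model the statistics in parts 1 and 2 do not depend on $a$, so their limits are uniform in $a$. Limits of random quantities are in probability.

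### D.1 Optimality at $\gamma=0$

Take $m=\lfloor\sqrt d\rfloor$ probes, and let $\bar X=a+\bar Z$ be the mean of the controls. With $t$ as in (1), define
$$u=\mu(\theta-n\bar X)=\xi+\mu\sum_{j\le m}Z_j-\mu m\bar Z,\qquad B=\{x:\langle x-\bar X,u\rangle>t\}.$$
Halfspaces have VC dimension $V=d+1=o(c)$, so the bound (7) tends to zero for each fixed $\eta$.

**Control rate.** We have $\|u-\xi\|=O_{\Pr}(\sqrt m+m/\sqrt c)=o_{\Pr}(\sqrt d)$, and hence $v\|u\|^2\to1$. Since $\bar Z$ is independent of $\xi$ and the probes,
$$\langle\bar Z,u\rangle=O_{\Pr}(c^{-1/2}+m/c)\to0 .$$
Therefore
$$P_a(B)=\Phi\Big(-\frac{t+\langle\bar Z,u\rangle}{\sqrt v\,\|u\|}\Big)\to\Phi(-t),$$
and $\hat\alpha\to\Phi(-t)$ by (7).

**Probe rate.** For $j\le m$, we have $\langle X_j-\bar X,u\rangle=\langle Z_j,\xi\rangle+\mu+e_j$, where
$$e_j=\mu(\|Z_j\|^2-1)+\mu\Big\langle Z_j,\sum_{i\le m,\,i\ne j}Z_i-m\bar Z\Big\rangle-\langle\bar Z,u\rangle .$$
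The middle term has second moment at most $\mu^2v(m+m^2/c)\to0$, so $e_1\to0$. The $e_j$ are identically distributed. By Markov's inequality, the fraction of probes with $|e_j|$ above any fixed positive level tends to zero. Given $\xi$, the variables $\langle Z_j,\xi\rangle$ are i.i.d. centered Gaussians with variance $v\|\xi\|^2\to1$. It follows that $\hat\beta\to\Phi(\mu-t)$.

**The audit.** Fix $L$ and a small $\eta>0$, and set $\alpha=\Phi(-t)+2\eta$ and $\beta=\Phi(\mu-t)-2\eta$. The event of Theorem 4.2(1) then has probability tending to $1$. Under any $(\varepsilon,\delta)$-DP algorithm and any distribution, its probability is at most
$$\ell_n=\Big(\frac{e^\varepsilon\alpha}{\beta}\Big)^L+\frac{\delta}{\beta-e^\varepsilon\alpha}+8\Big(\frac{ec}{V}\Big)^Ve^{-c\eta^2/32}.$$
On this event, reject with probability $\min\{1,p/\ell_n\}$. This audit is $p$-valid. Letting $n\to\infty$, then $L\to\infty$ and $\eta\to0$, sends $\ell_n$ to $\delta/\delta_\mu(\varepsilon)$ by (1). A diagonal sequence attains the stated power.

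**Converse.** Let $q=\delta/\delta_\mu(\varepsilon)$. The algorithm that runs $\mathcal A_\mu$ with probability $q$, and otherwise outputs $0$, is $(\varepsilon,\delta)$-DP. A single-release audit that rejects $\mathcal A_\mu$ with probability $\pi$ rejects this algorithm with probability at least $q\pi$, however the dataset is chosen. Hence $\pi\le p/q$.

**Consequence for GDP.** Let $0<\mu'<\mu$. By (1), $\delta_{\mu'}(\varepsilon)\le\Phi(\mu'/2-\varepsilon/\mu')$. Also $\delta_\mu(\varepsilon)=\mathbb E(1-e^{\varepsilon-Y})_+$ for $Y\sim\mathcal N(\mu^2/2,\mu^2)$, so
$$\delta_\mu(\varepsilon)\ge(1-1/e)\,\Phi\big(\mu/2-(\varepsilon+1)/\mu\big).$$
Thus $\delta_{\mu'}(\varepsilon)<p\,\delta_\mu(\varepsilon)$ for some large fixed $\varepsilon$. The audit of $(\varepsilon,\delta_{\mu'}(\varepsilon))$-DP is valid for $\mu'$-GDP, and its power tends to $1$. ∎

### D.2 Possibility for $0<\gamma<\mu^2$

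Let $g=1-\gamma/\mu^2\in(0,1)$ and $\varphi(\theta,x)=\operatorname{clip}((x-\theta/n)/2)$. With $\bar Z$ now the mean of all $n$ vectors $Z_i$,
$$X_i-\theta/n=Z_i-\bar Z-\xi/(\mu n).$$
These vectors have norm at most $1+o_{\Pr}(1)$, uniformly in $i$. So $\varphi$ does not clip them, with probability tending to $1$. Consequently
$$\operatorname{tr}M/n\to\tfrac14,\qquad\|G\|^2/n\to\frac{\gamma}{4\mu^2}=\frac{1-g}{4}.$$

An $n\times d$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt d+z$ with probability at most $e^{-z^2/2}$ [23]. The matrix with rows $Z_i$ thus has norm at most $1+\gamma^{-1/2}+o_{\Pr}(1)$. Centering its rows does not increase this norm. Subtracting $\xi/(\mu n)$ from every row adds at most $\|\xi\|/(\mu\sqrt n)\to\sqrt\gamma/\mu<1$.

The event in (3) therefore has probability tending to $1$ for
$$\Lambda=(2+\gamma^{-1/2})^2,\qquad\tau=\Big(1-\frac g8\Big)\frac n4,\qquad r^2=\Big(1-\frac{7g}8\Big)\frac n4 .$$
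Take $k=\lfloor gn/(16\Lambda)\rfloor$ and $L=\lceil\log n\rceil$. Then $\Delta\to g/16$, and $s$ has a finite positive limit. Hence $(\alpha,\beta)\to(\alpha_0,\beta_0)$ with $0<\alpha_0<\beta_0$.

Fix $\varepsilon>0$ with $e^\varepsilon\alpha_0<\beta_0$. Since $\delta_{\mu'}(\varepsilon)\to0$ as $\mu'\to0$, we can choose $\mu'>0$ with $\delta_{\mu'}(\varepsilon)\le\frac p2(\beta_0-e^\varepsilon\alpha_0)$. By Theorem 5.1 and (2), the audit is $p$-valid for $\mu'$-GDP for all large $n$. ∎

### D.3 Impossibility

We explain the same observations by a different mean and a more private mechanism.

Draw $a\sim\mathcal N(0,wI_d)$ with $w=\zeta^2/(4d)$, so that $\Pr(\|a\|>\zeta)\to0$. Let $S=\sum_iX_i$ and $b=w/(v+nw)$. Given the records, $a$ has law $\mathcal N(bS,bvI_d)$. Put $\chi=\sqrt{b/v}$. Since $v/(nw)\le4/\sqrt n$,
$$\chi^2=\frac{1}{nv\,(1+v/(nw))}\to\gamma .$$

Let $\xi',\xi''$ be independent standard Gaussian vectors, independent of the records. With $\varrho=\min\{\chi/\mu,\mu/\chi\}$, set
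$$a'=bS+\sqrt{bv}\,\xi',\qquad\xi=\varrho\,\xi'+\sqrt{1-\varrho^2}\,\xi'' .$$
The vector $\xi$ is standard Gaussian and independent of the records. So the records and $\theta=S+\xi/\mu$ have the correct joint law, averaged over $a$.

On the other hand, $(a',X_1,\dots,X_n)$ has the same law as $(a,X_1,\dots,X_n)$. Given $a'$, the records are therefore i.i.d. from $P_{a'}$, and $\xi''$ is an independent standard Gaussian. Substituting $\xi'=a'/\sqrt{bv}-\chi S$ gives
$$\theta=\Big(1-\frac{\varrho\chi}{\mu}\Big)S+\frac{\varrho}{\mu\sqrt{bv}}\,a'+\frac{\sqrt{1-\varrho^2}}{\mu}\,\xi''.\tag{9}$$

For fixed $a'$, define an algorithm by (9), with $S$ replaced by $\sum_{x\in D}\operatorname{clip}(x)$. This replacement changes the observation with probability $o(1)$. If $\chi\ge\mu$, the coefficient of $S$ is zero and the algorithm is $0$-DP. If $\chi<\mu$, it is a Gaussian mechanism with GDP parameter
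$$\frac{1-\chi^2/\mu^2}{\sqrt{1-\chi^2/\mu^2}\,/\mu}=\sqrt{\mu^2-\chi^2}.$$

Under either hypothesis of part 3, this algorithm is $\mu'$-GDP for all large $n$. A $p$-valid audit then rejects it with probability at most $p$, conditionally on every $a'$. So the audit's rejection probability against $\mathcal A_\mu$, averaged over $a$, is at most $p+o(1)$. The same bound holds for the infimum over $\|a\|\le\zeta$. ∎

## E Few Members and the Logarithmic Ceiling

### E.1 Proof of Theorem 7.1

**Validity.** Under $0$-DP, $\theta$ is independent of the members, and we condition on it. Let $\sigma^2=\mathbb EK_{12}^2$ and $z=\sigma/n$. If $\sigma=0$, then $U=0$ almost surely and the test does not reject. Assume $\sigma>0$.

Consider any kernel $\langle\psi(x),\psi(x')\rangle$ with second moment at most $\sigma^2$. Its mean is $\nu=\|\mathbb E\psi\|^2\ge0$. Moreover,
$$\operatorname{Var}\langle\psi(X),\mathbb E\psi\rangle\le\nu\,\|\mathbb E\psi\psi^\top\|_F\le\nu\sigma ,$$
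because $\|\mathbb E\psi\psi^\top\|_F^2$ is the second moment of the kernel. By Hoeffding's variance formula [24], its U-statistic has variance at most
$$\frac{4(n-2)\nu\sigma+2\sigma^2}{n(n-1)}\le4\nu z+4z^2.\tag{10}$$

Take $\psi=\varphi$. Since $C\ge2$, Chebyshev's inequality gives
$$\Pr(U\le-Cz)\le\frac{4\nu z+4z^2}{(\nu+Cz)^2}\le\frac2C .$$
Next take $\psi=\varphi\otimes\varphi$. Its kernel $K_{12}^2$ has mean $\sigma^2$ and second moment at most $\sigma^2$. If $\sigma>C/n$, then $y=1/(n\sigma)<1/C\le1/10$, and (10) gives
$$\Pr(\hat\sigma\le\sigma/2)\le\tfrac{64}{9}(y+y^2)\le8/C .$$
In every case, $\sigma\le2\hat\sigma+C/n$ except with probability at most $8/C$. When this inequality holds, (4) implies $U\le-Cz$. The total error is at most $10/C=p$.

**Power.** Condition on $\theta$ and the training multiset, and suppose that the stated inequalities hold. The auditor's records are then a uniform sample without replacement. Let $\bar K$ and $\bar\sigma^2$ be the averages of $K_{ij}$ and $K_{ij}^2$ over distinct $i,j\le N$. The conditional mean of $U$ is
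$$\bar K=\frac{\|G\|^2-\operatorname{tr}M}{N(N-1)}\le-\frac{\kappa}{2N}.$$

Let $\tilde K_{ij}=K_{ij}-\bar K$ and $R_i=\sum_{j\ne i}\tilde K_{ij}$. The $R_i$ are the centered values of $\langle\varphi_i,G\rangle-\|\varphi_i\|^2$, where $\varphi_i=\varphi(\theta,X_i)$. Splitting the Gram matrix into its diagonal and off-diagonal parts gives $\|M\|\le1+N\bar\sigma$. As $\|G\|^2\le N/2$,
$$\sum_iR_i^2\le2\|M\|\|G\|^2+2N\le N(3+N\bar\sigma).$$

Let $e_2,e_1,e_0$ be the averages of $\tilde K_{ij}^2$, $\tilde K_{ij}\tilde K_{ik}$ and $\tilde K_{ij}\tilde K_{kl}$ over distinct indices. Write $(N)_r$ for the falling factorial. Expanding $\sum_iR_i^2$ and $(\sum_iR_i)^2=0$ yields
$$(N)_3\,e_1=\sum_iR_i^2-(N)_2\,e_2,\qquad(N)_4\,e_0=2(N)_2\,e_2-4\sum_iR_i^2 .$$
Since $0\le e_2\le\bar\sigma^2$, the conditional variance of $U$ satisfies
$$\operatorname{Var}U=\frac{2e_2+4(n-2)e_1+(n-2)(n-3)e_0}{n(n-1)}=O\Big(\frac{\bar\sigma^2}{n^2}+\frac{1+N\bar\sigma}{nN^2}\Big).$$
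By hypothesis this is $o_{\Pr}(N^{-2})$, so $U\le-\kappa/(4N)$ with probability tending to $1$. The conditional mean of $\hat\sigma^2$ is $\bar\sigma^2$. The threshold in (4) is therefore $O_{\Pr}(\sigma_N/n+n^{-2})=o_{\Pr}(1/N)$ in absolute value, and the test rejects with probability tending to $1$.

**Necessity.** Condition again on $\theta$ and the training multiset. Sampling $n$ records with and without replacement gives laws within total variation $n^2/(2N)$, which bounds the probability of a repeated index. Sampling with replacement is i.i.d. sampling from the empirical distribution, and the fixed $\theta$ is the output of a constant algorithm. A valid audit rejects this pair with probability at most $p$. This proves the first bound.

For the exact mean, the coordinates of the $n$ known records are independent given $\theta$. Each coordinate is a Gaussian vector centered at the corresponding entry of $\theta$, with covariance $(I_n-\mathbf 1\mathbf 1^\top/N)/d$. With $y=n/N\le1/2$, the Kullback–Leibler divergence of this law from $\mathcal N(\theta,I_d/d)^{\otimes n}$ is
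$$\frac d2\big(-y-\log(1-y)\big)\le\frac{dy^2}{2}.$$
The latter law again corresponds to i.i.d. records and a constant algorithm. Pinsker's inequality gives the second bound.

**The critical order.** For the exact mean with $\log N=o(d)$, take $\varphi=\operatorname{clip}((x-\theta)/2)$. With probability tending to $1$, nothing is clipped, $G=0$ and $\operatorname{tr}M\ge N/5$. Also
$$\mathbb E\langle X_1-\theta,X_2-\theta\rangle^2\le N^{-2}+2/d .$$
Part 2 applies with $\sigma_N=d^{-1/2}+N^{-1}$, so the power tends to $1$ when $n\gg\sqrt N+N/\sqrt d$. When $n\ll\sqrt N+N/\sqrt d$, the smaller of the two bounds in part 3 tends to $p$. ∎

### E.2 Proof of Proposition 8.1

Assume $\varepsilon>0$, since the bound is trivial otherwise. Draw a pool of $J=\lceil ne^{\varepsilon/2}/2\rceil$ i.i.d. records from $P$, and let $P'$ be its empirical distribution.

Given the pool, define $\mathcal A'$ as follows. It counts the occurrences in its input of each distinct pool value, ignoring other records. It adds to each count independent integer noise with mass proportional to $e^{-\varepsilon|z|}$, and replaces negative counts by zero. It then runs $\mathcal A$ on the resulting dataset.

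The algorithm $\mathcal A'$ is $\varepsilon$-DP, so the audit rejects $(\mathcal A',P')$ with probability at most $p$ for every pool. Averaged over the pool, the observation under $(\mathcal A',P')$ can be coupled to equal the observation under $(\mathcal A,P)$, unless a pool index is drawn twice or some noise is nonzero. These events have total probability at most
$$\frac{n^2}{2J}+2Je^{-\varepsilon}\le4ne^{-\varepsilon/2}.\qquad∎$$
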